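# A short proof of concentration inequalities for Gibbs sampling under the $d_{l_2}$-metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of N.-Y. Wang's dimension-free transport and concentration inequalities for Gibbs sampling with systematic scan. The target measure is assumed to have a finite second moment, and its one-site conditional laws to satisfy Talagrand's $T_2$-inequality with a common constant. All three parts of Wang's theorem follow from one coupling and one scalar recursion. The proof needs only $\|C\|_2<1$ for the quadratic Dobrushin matrix $C$, in place of $\|C\|_\infty\|C\|_1<1/2$. It also improves the concentration constant to one that is asymptotically attained by Gaussian measures.

## 1 Introduction

Consider a Gibbs probability measure
$$\mu(dx)\propto e^{-V(x^1,\dots,x^N)}\,\pi(dx^1)\cdots\pi(dx^N)$$
on a product space $E^N$. One sweep of Gibbs sampling visits the sites $1,\dots,N$ in turn and redraws each coordinate from its conditional law given the others. If $Z_k$ is the configuration after $k$ sweeps, the question is how closely $\frac1n\sum_{k=1}^n f(Z_k)$ approximates $\mu(f)$.

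For finite spin systems, Hayes [6] and Dyer, Goldberg and Jerrum [5] bound mixing times through norms of Dobrushin's interdependence matrix [4]. Marton [8] proves Euclidean concentration for $\mu$ itself under weak dependence. Wang and Wu [12] obtain Gaussian concentration of the empirical mean for the $d_{l_1}$-metric, under a Dobrushin condition and one-site $T_1$-inequalities. Wang [11, Theorem 3.1] obtains dimension-free estimates for the $d_{l_2}$-metric, assuming one-site $T_2$-inequalities and $\|C\|_\infty\|C\|_1<1/2$ for the quadratic Dobrushin matrix $C$.

The proof in [11], the only one we know of, has three stages.

1. A first coupling shows that a sweep contracts the Wasserstein distance. This rests on an expansion, taken from [12], of the entries of a product of $N$ update matrices.
2. A second coupling gives a $T_2$-inequality for one sweep.
3. The dependent tensorization theorem of Djellout, Guillin and Wu [3], whose proof is a third coupling, joins the sweeps.

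We show that the first and third stages can be dropped. We run the coupling of the second stage along the whole trajectory, and let $S_m$ be the $L^2$-distance between the two trajectories *from time $m$ onwards*. Minkowski's inequality gives
$$S_m\le \sqrt{2cH}+\|C\|_2\,S_{m-1},$$
where $c$ is the one-site $T_2$-constant and $H$ is a relative entropy. For a common starting point we have $S_0=S_1$, and this is the transport inequality. For $H=0$ it gives geometric convergence, and hence the bias estimate. Both conclusions need only $\|C\|_2<1$.

The coupling, and the conditioning argument that turns a transport inequality into concentration, are due to Marton [7]; see also [9, 3]. For one sweep and a common starting point, our computation reduces to that of [11, Lemma 4.2]. Wintenberger [13] earlier used couplings of trajectories to avoid contraction assumptions in weak transport inequalities. What we add is the recursion for the tails $S_m$. No result of [11] or [12] is used in the proof.

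Section 2 fixes notation and lists the standard facts we need. Section 3 states the results, and Section 4 proves them.

## 2 Some preliminaries

### 2.1 Transport inequality

Let $E$ be a Polish space and $d$ a lower semicontinuous metric on it. All functions, measures and kernels are Borel. Every finite power of $E$ carries the metrics
$$d_{l_p}(x,y)=\Big(\sum_i d^p(x^i,y^i)\Big)^{1/p},\qquad p=1,2,$$
and we use $d_{l_2}$ unless we say otherwise.

The Wasserstein distance $W_p(\nu,\nu')\in[0,\infty]$ is the infimum of $(\mathbb E\,d^p(\xi,\xi'))^{1/p}$ over couplings $(\xi,\xi')$ of $\nu$ and $\nu'$. The relative entropy is $H(\nu'|\nu)=\int\log\frac{d\nu'}{d\nu}\,d\nu'$ if $\nu'\ll\nu$, and $+\infty$ otherwise. We write $\nu\in T_p(c)$ if
$$W_p(\nu,\nu')\le\sqrt{2cH(\nu'|\nu)}\quad\text{for every probability measure }\nu'.$$

We use three standard facts, on which the proof in [11] also relies.

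**(F1) Triangle inequality.** $W_p$ satisfies the triangle inequality, by the gluing lemma [10, Chapters 1 and 6].

**(F2) Optimal couplings.** The infimum defining $W_p(\nu,\nu')$ is attained, and an optimal coupling can be chosen as a Borel function of $(\nu,\nu')$. See [2, Section 4] for lower semicontinuous costs. Where the distance is infinite, take the product coupling.

**(F3) Chain rule.** Let $\mathbb Q,\mathbb P$ be laws on a finite product of Polish spaces. Let $\mathbb Q_l(\cdot|\omega)$ and $\mathbb P_l(\cdot|\omega)$ be their conditional laws of the $l$-th coordinate given the earlier ones. Then (see [3, (2.5)])
$$H(\mathbb Q|\mathbb P)=\sum_l\int H\big(\mathbb Q_l(\cdot|\omega)\,\big|\,\mathbb P_l(\cdot|\omega)\big)\,\mathbb Q(d\omega).$$

### 2.2 Gibbs sampling

Fix a version $\mu_i(\cdot|x)$, defined for all $x\in E^N$, of the conditional law under $\mu$ of $x^i$ given $(x^j)_{j\ne i}$. Fix $n\ge1$ and let $\Omega=(E^N)^{n+1}$ be the space of paths $\omega=(\omega_0,\dots,\omega_n)$. We list the coordinates of a path in the order in which they are drawn:
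$$\omega_0;\quad \omega_1^1,\dots,\omega_1^N;\quad\dots;\quad\omega_n^1,\dots,\omega_n^N. \tag{2.1}$$
Just before site $i$ is updated in sweep $k$, the configuration is
$$\omega_{[k,i]}=(\omega_k^1,\dots,\omega_k^{i-1},\omega_{k-1}^{i},\dots,\omega_{k-1}^N).$$

Gibbs sampling with initial law $\nu$ is the process $(Z_0,\dots,Z_n)$ in which $Z_0$ has law $\nu$ and, given all earlier coordinates, $Z_k^i$ has law $\mu_i(\cdot|Z_{[k,i]})$. Its law on $\Omega$ is denoted by $\mathbb P_\nu$, or by $\mathbb P_x$ when $\nu=\delta_x$. The law of $Z_1$ under $\mathbb P_x$ is denoted by $P(x,\cdot)$. Each update preserves $\mu$, so every $Z_k$ has law $\mu$ under $\mathbb P_\mu$.

## 3 Main results

We assume that $\mu$ has a finite second moment, that is,
$$L_x:=\Big(\int_{E^N} d_{l_2}^2(x,y)\,\mu(dy)\Big)^{1/2}<\infty,\qquad x\in E^N,$$
and that the Dobrushin coefficients
$$c_{ij}:=\sup_{x=y\text{ off }j,\ x^j\neq y^j}\frac{W_2(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)}$$
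are finite. Both conditions are contained in the standing assumptions of [11]. Changing one coordinate at a time and using (F1), we get
$$W_2(\mu_i(\cdot|x),\mu_i(\cdot|y))\le\sum_{j=1}^N c_{ij}\,d(x^j,y^j),\qquad x,y\in E^N. \tag{3.1}$$

Put $C=(c_{ij})$, the matrix called $C^{(2)}$ in [11], and let $\|C\|_p$ be its operator norm on $l_p^N$. Our hypotheses are:

**(H1)** $\gamma:=\|C\|_2<1$.

**(H2)** There is $c>0$ such that $\mu_i(\cdot|x)\in T_2(c)$ for all $i$ and all $x\in E^N$.

**Theorem 3.1.** *Assume (H1) and (H2). Let $f:E^N\to\mathbb R$ be $\alpha$-Lipschitz for $d_{l_2}$, with $\alpha>0$. Then the following hold for all $x\in E^N$, $n\ge1$ and $t>0$.*

*(a) $\mathbb P_x\in T_2\big(c/(1-\gamma)^2\big)$ on $(\Omega,d_{l_2})$. In particular, $P(x,\cdot)\in T_2\big(c/(1-\gamma)^2\big)$ on $(E^N,d_{l_2})$.*

*(b)*
$$\mathbb P_x\Big(\frac1n\sum_{k=1}^n f(Z_k)-\frac1n\sum_{k=1}^n\mathbb E_xf(Z_k)\ge t\Big)\le\exp\Big\{-\frac{nt^2(1-\gamma)^2}{2c\alpha^2}\Big\}. \tag{3.2}$$

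*(c) With $K_x=\dfrac{\gamma L_x}{(1-\gamma)\sqrt{1-\gamma^2}}$,*
$$\mathbb P_x\Big(\frac1n\sum_{k=1}^n f(Z_k)-\mu(f)\ge\frac{\alpha K_x}{n}+t\Big)\le\exp\Big\{-\frac{nt^2(1-\gamma)^2}{2c\alpha^2}\Big\}. \tag{3.3}$$

Wang's theorem is obtained by weakening the constants. Write
$$r_\infty=\|C\|_\infty=\max_i\sum_jc_{ij},\qquad r_1=\|C\|_1=\max_j\sum_ic_{ij}.$$

**Corollary 3.2** (Wang [11, Theorem 3.1])**.** *Assume $r_\infty r_1<1/2$ and (H2), and let $f,x,n,t$ be as above. Then $P(x,\cdot)\in T_2\big(c/(1-\|C\|_2)^2\big)$. Moreover, (3.2) and (3.3) hold with the right-hand side replaced by*
$$\exp\Bigg\{-\frac{nt^2\Big(1-\sqrt{r_\infty r_1/(1-r_\infty r_1)}\Big)^2\,(1-\|C\|_2)^2}{2c\alpha^2}\Bigg\}$$
*and with $K_x$ replaced by*
$$M_x=\frac{\sqrt{r_\infty r_1}}{\sqrt{1-r_\infty r_1}-\sqrt{r_\infty r_1}}\;L_x.$$

**Remark 3.3.** The constant in (3.2) is asymptotically sharp for every $\gamma\in[0,1)$. Take $E=\mathbb R$ with its usual metric and Lebesgue measure, $N=2$, and
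$$V(x)=\frac{(x^1)^2+(x^2)^2-2\gamma x^1x^2}{2c}.$$
The conditional laws are $\mathcal N(\gamma x^2,c)$ and $\mathcal N(\gamma x^1,c)$. Thus $\|C\|_2=\gamma$, and (H2) is Talagrand's inequality for Gaussian laws [9].

Under $\mathbb P_0$, the sequence $Z_1^1,Z_1^2,Z_2^1,\dots$ is a Gaussian autoregression with coefficient $\gamma$ and noise variance $c$. For the $1$-Lipschitz function $f(x)=(x^1+x^2)/\sqrt2$, the empirical mean is therefore a centered Gaussian variable with variance
$$\frac{c}{2n^2}\sum_{l=1}^{2n}\Big(\frac{1-\gamma^l}{1-\gamma}\Big)^2\sim\frac{c}{n(1-\gamma)^2}.$$
Hence
$$\lim_{n\to\infty}\frac1n\log\mathbb P_0\Big(\frac1n\sum_{k=1}^nf(Z_k)\ge t\Big)=-\frac{t^2(1-\gamma)^2}{2c}.$$

**Remark 3.4.** In the same example, $P(x,\cdot)$ and $P(y,\cdot)$ are translates of each other, and
$$W_2(P(x,\cdot),P(y,\cdot))=\sqrt{\gamma^2+\gamma^4}\;|x^2-y^2|.$$
So under (H1) a sweep need not contract $W_2$. The corresponding observation for $W_1$ is in [12, Remark 3.3].

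## 4 Proofs of the main results

### 4.1 The construction of the coupling

Let $\mathbb Q$ be a probability measure on $\Omega$, and let $\nu$ be the law of $\omega_0$ under $\mathbb Q$. Write $\mathbb Q_{k,i}(\cdot|\omega)$ for the conditional law under $\mathbb Q$ of $\omega_k^i$, given the earlier coordinates in (2.1).

We build Marton's coupling $(X,Y)$ in the order (2.1). Set $X_0=x$ and draw $Y_0$ from $\nu$. Given all earlier coordinates of both paths, draw $(X_k^i,Y_k^i)$ from the $W_2$-optimal coupling, chosen as in (F2), of
$$\mu_i(\cdot|X_{[k,i]})\quad\text{and}\quad\mathbb Q_{k,i}(\cdot|Y).$$
The first law depends only on the past of $X$, and the second only on the past of $Y$. Hence $X$ has law $\mathbb P_x$ and $Y$ has law $\mathbb Q$. Define
$$S_m=\Big(\sum_{k=m}^n\mathbb E\,d_{l_2}^2(X_k,Y_k)\Big)^{1/2},\qquad 0\le m\le n.$$

### 4.2 Proof of the main results

**Lemma 4.1.** *Assume (H2). If $\nu$ has a finite second moment and $H:=H(\mathbb Q|\mathbb P_\nu)<\infty$, then $S_0<\infty$ and*
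$$S_m\le\sqrt{2cH}+\gamma S_{m-1},\qquad 1\le m\le n. \tag{4.1}$$

*Proof.* Put
$$u_k^i=\big\|d(X_k^i,Y_k^i)\big\|_{L^2},\qquad h_k^i=\big\|W_2\big(\mu_i(\cdot|Y_{[k,i]}),\,\mathbb Q_{k,i}(\cdot|Y)\big)\big\|_{L^2}.$$
By (H2) and the chain rule (F3),
$$\sum_{k=1}^n\sum_{i=1}^N(h_k^i)^2\le2cH. \tag{4.2}$$
For $k\ge1$, optimality of the coupling gives $u_k^i=\|W_2(\mu_i(\cdot|X_{[k,i]}),\mathbb Q_{k,i}(\cdot|Y))\|_{L^2}$. Apply the triangle inequality through $\mu_i(\cdot|Y_{[k,i]})$, then (3.1) and Minkowski's inequality:
$$u_k^i\le h_k^i+\sum_{j<i}c_{ij}u_k^j+\sum_{j\ge i}c_{ij}u_{k-1}^j. \tag{4.3}$$
The $u_0^j$ are finite, so by induction along (2.1) all $u_k^i$ are finite. Thus $S_0<\infty$.

Define vectors $v_m,h\in\mathbb R^N$ by
$$v_m^i=\Big(\sum_{k=m}^n(u_k^i)^2\Big)^{1/2},\qquad h^i=\Big(\sum_{k=1}^n(h_k^i)^2\Big)^{1/2}.$$
Take the $l_2$-norm of (4.3) over $k=m,\dots,n$. On this range, both $(u_k^j)_k$ and $(u_{k-1}^j)_k$ have norm at most $v_{m-1}^j$. Therefore
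$$0\le v_m\le h+Cv_{m-1}\quad\text{coordinatewise}.$$
Now take Euclidean norms. Since $|v_m|=S_m$, and $|h|\le\sqrt{2cH}$ by (4.2), we obtain (4.1). $\square$

*Proof of Theorem 3.1.* Let $F(\omega)=\frac1n\sum_{k=1}^nf(\omega_k)$.

*Transport.* Let $H(\mathbb Q|\mathbb P_x)<\infty$. Then $Y_0=x$ almost surely, so $S_0=S_1$. The case $m=1$ of (4.1) gives
$$W_2(\mathbb P_x,\mathbb Q)\le S_0\le\frac{\sqrt{2cH(\mathbb Q|\mathbb P_x)}}{1-\gamma}. \tag{4.4}$$
This proves the first assertion of (a). The second is the case $n=1$, where $\mathbb P_x=\delta_x\otimes P(x,\cdot)$.

*Bias.* Take $\mathbb Q=\mathbb P_\mu$. Then $H=0$, and (4.1) reads $S_m\le\gamma S_{m-1}$. In particular $S_0^2=L_x^2+S_1^2\le L_x^2+\gamma^2S_0^2$, so
$$\mathbb E|f(X_k)-f(Y_k)|\le\alpha S_k\le\alpha\gamma^kS_0\le\frac{\alpha\gamma^kL_x}{\sqrt{1-\gamma^2}},\qquad 1\le k\le n.$$
Each $Y_k$ has law $\mu$, and $f\in L^1(\mu)$ because $L_x<\infty$. Hence $F$ is $\mathbb P_x$-integrable, and summing over $k$ gives
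$$|\mathbb E_xF-\mu(f)|\le\frac{\alpha K_x}{n}. \tag{4.5}$$

*Concentration.* Let $A=\{F-\mathbb E_xF\ge t\}$. We may suppose $\mathbb P_x(A)>0$. Take $\mathbb Q=\mathbb P_x(\cdot|A)$, for which $H(\mathbb Q|\mathbb P_x)=\log(1/\mathbb P_x(A))$. By the Cauchy–Schwarz inequality and (4.4),
$$t\le\mathbb E[F(Y)-F(X)]\le\frac{\alpha}{\sqrt n}\,S_0\le\frac{\alpha}{1-\gamma}\sqrt{\frac{2c}{n}\log\frac1{\mathbb P_x(A)}}.$$
Rearranging gives (b). Part (c) follows from (b) and (4.5). $\square$

*Proof of Corollary 3.2.* Put $\rho=\sqrt{r_\infty r_1}$. For $a\in\mathbb R^N$, the Cauchy–Schwarz inequality gives
$$|Ca|^2\le r_\infty\sum_{i,j}c_{ij}a_j^2\le\rho^2|a|^2.$$
Thus $\gamma\le\rho<1/\sqrt2$, and Theorem 3.1 applies. The extra factor $(1-\rho/\sqrt{1-\rho^2})^2$ in the exponent lies in $(0,1]$, so it only weakens the bounds. Finally, $K_x\le M_x$, because $\gamma\le\rho$ and
$$(1-\gamma)\sqrt{1-\gamma^2}\ge\sqrt{1-\gamma^2}-\gamma\ge\sqrt{1-\rho^2}-\rho>0.\qquad\square$$

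**Remark 4.2.** The same argument answers a question raised by Wang and Wu after [12, Theorem 2.7]. Let $C^{(1)}$ be the Dobrushin matrix defined with $W_1$, put $r=\|C^{(1)}\|_1$, and suppose that every $\mu_i(\cdot|x)$ satisfies $T_1(c)$. They prove concentration at speed $n/N$ for $r<1/2$, and ask whether $r<1$ suffices.

Let $r<1$ and $H=H(\mathbb Q|\mathbb P_x)<\infty$. Use $W_1$-optimal couplings, and define $u_k^i,h_k^i$ with $W_1$ and $L^1$-norms. Then (4.2) holds by Jensen's inequality, and (4.3) holds with $C^{(1)}$ and $u_0=0$. As before, all terms are finite. Summing (4.3) over $k$ and $i$ gives
$$(1-r)\sum_{k,i}u_k^i\le\sum_{k,i}h_k^i\le\sqrt{2cnNH}.$$
Thus $\mathbb P_x\in T_1\big(cnN/(1-r)^2\big)$ on $(\Omega,d_{l_1})$.

By Bobkov and Götze [1], under a law satisfying $T_1(\kappa)$, every $a$-Lipschitz function is integrable and exceeds its mean by $t$ or more with probability at most $e^{-t^2/(2\kappa a^2)}$. If $f$ is $\alpha$-Lipschitz for $d_{l_1}$, then $F$ is $(\alpha/n)$-Lipschitz, and so
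$$\mathbb P_x\big(F-\mathbb E_xF\ge t\big)\le\exp\Big\{-\frac{nt^2(1-r)^2}{2c\alpha^2N}\Big\}.$$
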